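# A Short Proof for Maximum k-Splittable s,t-Flows in Graphs of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum $k$-splittable $s,t$-flow problem asks for a largest flow carried by at most $k$ paths. Koch, Skutella, and Spenke proved that, on graphs of bounded treewidth, it is solvable in polynomial time for constant $k$ and has a polynomial time approximation scheme when $k$ is part of the input. We give a simpler proof of both statements, for directed and undirected graphs, with parallel edges allowed. There are two simplifications.

(i) The central lemma says that a near-optimal flow needs only a constant number of distinct path values. We prove it in three steps, without case distinctions: delete the lightest paths, use the vacated places to cut the heavy paths into pieces, and round down.

(ii) The routing algorithm stores only net outflows at nodes. It repeats a single operation: add the tables that involve a node, and keep the sums that vanish there.

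## 1 Introduction

When every route of a flow needs its own vehicle or connection, the number of routes is a limited resource. Such a limit makes the maximum flow problem hard, and it also obstructs the usual rounding arguments. Cutting a flow into small equal pieces creates too many paths, while rounding each path separately leaves too many distinct values. This paper shows that giving up a few light paths first resolves the conflict.

**Problem Description.** We are given a directed or undirected graph $G=(V,E)$ with $m$ edges, capacities $u_e\in\mathbb{Q}_{\ge0}$, distinct nodes $s,t$, and an integer $k\ge1$. Parallel edges are allowed, and loops are ignored. A *$k$-splittable flow* is a list of at most $k$ simple $s,t$-paths, possibly with repetitions, each with a nonnegative *path value*. The values of the paths through an edge $e$ must sum to at most $u_e$. Paths of value zero may be added or omitted freely. The problem MkSF is to maximize the *value* of the flow, which is the sum of its path values. We write $OPT$ for the maximum. We assume that some $s,t$-path has only positive capacities, since otherwise $OPT=0$.

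We use the classical flow decomposition theorem [1] in the following form. An ordinary $s,t$-flow of value $q\ge0$ on $m$ arcs is a sum of flows along cycles and along at most $m$ paths from $s$ to $t$. If the flow is integral, it contains $q$ such paths carrying one unit each, and these can be found in time polynomial in $q$ and the input size. The theorem applies to undirected graphs after opposite flows on each edge are cancelled. In particular, replacing $k$ by $\min\{k,m\}$ does not change $OPT$, so we assume $k\le m$ throughout.

**Results from the Literature.** The problem is due to Baier, Köhler, and Skutella [2]. They show that it is NP-hard and obtain a $\frac12$-approximation from flows whose paths all have the same value. Their analysis cuts the paths of an optimal flow into equal pieces.

The result proved here is Theorem 1 of Koch, Skutella, and Spenke [9], and we know of no earlier proof other than theirs. They first choose the path values (*packing*) and then the paths (*routing*). For unbounded $k$, their packing lemma divides the paths into groups according to total flow. Groups whose values are close together are rounded geometrically. Each of the other groups, apart from the last three, is refilled with small items borrowed from the second next group of this kind. A further rounding makes the resulting values enumerable. Their routing algorithm counts subpaths between pairs of nodes in a nice tree decomposition. It has four kinds of steps, one of which enumerates matchings between incoming and outgoing subpaths.

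The tools in our routing algorithm are standard. Eliminating nodes one at a time is known as nonserial dynamic programming or bucket elimination; see Bertelè and Brioschi [3] and Dechter [6]. Partial sums of constraints serve as states in the algorithms for integer programs of bounded width by Cunningham and Geelen [5] and by Ganian, Ordyniak, and Ramanujan [8].

**Our Contribution.** We keep the division into packing and routing from [9]. We also keep its short packing argument for constant $k$, which we prove again as Lemma 1.

The new ingredient is Lemma 2 in Section 2. It combines cutting into equal pieces, as in [2], with rounding to a uniform grid, as in [9, Corollary 1]. The link between them is that deleting the lightest paths pays for all the additional pieces. Sacrificing a small fraction of the items to permit rounding is familiar from linear grouping in bin packing [7], but we need no groups. The lemma produces an explicit arithmetic progression of path values, so a single number has to be guessed and no second rounding is required.

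In Section 3 we treat the paths of each value as one integral flow. Subpaths then need not be recorded or matched, because flow decomposition recovers the paths at the end. The number of paths of each value is read off the last table and need not be guessed.

Besides flow decomposition, we use only the existence of optimal vertices in bounded linear programs and an algorithm for computing tree decompositions [4].

## 2 The Packing Stage

For a finite set $F$ of positive rationals, an *$F$-flow* is a $k$-splittable flow whose nonzero path values all belong to $F$. We construct polynomially many sets of constant size such that, for one of them, some $F$-flow is optimal or nearly optimal. We start with constant $k$, where the argument is that of [9].

**Lemma 1.** *For constant $k$, one can compute in polynomial time $O(m^k)$ sets $F$ of size at most $k$ such that, for one of them, there is an $F$-flow of value $OPT$.*

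*Proof.* For fixed paths $P_1,\dots,P_k$, the feasible path values form the polytope
$$\Big\{x\in\mathbb{R}^k_{\ge0}\;:\;\sum_{i:\,e\in P_i}x_i\le u_e\ \text{ for all } e\in E\Big\},$$
and $\sum_i x_i$ is maximized at a vertex. A vertex is determined by $k$ linearly independent tight constraints. Hence the path values of some optimal flow solve a system $Mx=d$, where $M\in\{0,1\}^{k\times k}$ is nonsingular and each entry of $d$ is zero or a capacity. There are at most $2^{k^2}(m+1)^k$ such systems. Solve each of them and output the set of positive coordinates of its solution. □

When $k$ is part of the input, we use the following rounding lemma instead. It holds in every graph.

**Lemma 2.** *Let $r\ge1$ be an integer, let $U>0$ be rational, and put*
$$\delta:=\frac{U}{rk},\qquad F_U:=\{\delta,2\delta,\dots,r^2\delta\}.$$
*Every $k$-splittable flow of value $X\le U$ can be turned into an $F_U$-flow of value at least $X-2U/r$ without increasing the flow on any edge.*

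*Proof.* Add paths of value zero until the list has exactly $k$ paths.

*Delete.* Remove the $\lfloor k/r\rfloor$ paths of smallest value. Their average value is at most $X/k$, so the loss is at most $X/r\le U/r$.

*Cut.* Replace each remaining path, of value $x$ say, by $\lfloor x/(r^2\delta)\rfloor$ *full* copies of value $r^2\delta$ and one copy carrying the remainder. The total number of full copies is an integer not exceeding $U/(r^2\delta)=k/r$. It is therefore at most the number of deleted paths, and the list still has at most $k$ paths.

*Round.* All path values are now at most $r^2\delta$. Round each down to a multiple of $\delta$. The loss is at most $k\delta=U/r$. □

For comparison, $U=X$ and $r=\lceil 1/(2\epsilon)\rceil$ give the guarantee $(1-4\epsilon)X$ of [9, Lemma 2]. The number of positive path values is at most $\lceil 1/(2\epsilon)\rceil^2$, whereas the bound there is $3\log(1/\epsilon)/\epsilon^2$.

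**Corollary 1.** *For fixed $\epsilon>0$ and $k$ part of the input, one can compute in polynomial time at most $km$ sets $F$ of size $\lceil4/\epsilon\rceil^2$ such that, for one of them, there is an $F$-flow of value at least $(1-\epsilon)OPT$.*

*Proof.* Put $r:=\lceil4/\epsilon\rceil$, and output $F_U$ for every $U=i\,u_e$ with $i\in\{1,\dots,k\}$ and $u_e>0$.

Let $B$ be the largest amount that a single $s,t$-path can carry. Then $B$ is the capacity of an edge, and $B\le OPT\le kB$. Thus $U:=\lceil OPT/B\rceil B$ is among the numbers tried, and $OPT\le U\le 2\,OPT$. Applied to an optimal flow, Lemma 2 loses at most $2U/r\le\epsilon\,OPT$. □

## 3 The Routing Stage for Bounded Treewidth

We can now turn to the main theorem.

**Theorem 1 (Koch, Skutella, and Spenke [9]).** *Fix $w$, and consider MkSF on directed or undirected graphs of treewidth at most $w$. For every constant $k$, an optimal solution can be computed in polynomial time. If $k$ is part of the input, then for every fixed $\epsilon>0$ a solution of value at least $(1-\epsilon)OPT$ can be computed in polynomial time.*

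### 3.1 Preliminaries on Elimination Orders

A *tree decomposition* of a graph is a tree whose vertices are labelled by sets of nodes, called *bags*. The two ends of each edge must lie in a common bag, and the bags containing any given node must form a nonempty subtree. The graph has *treewidth* at most $w$ if there is such a decomposition with bags of size at most $w+1$. Directions and multiplicities of edges play no role. For fixed $w$, such a decomposition can be computed in linear time whenever it exists [4].

To *eliminate* a node of a simple undirected graph means to make its neighbors pairwise adjacent and then delete it. We need the well-known fact that the nodes of a graph of treewidth at most $w$ can be eliminated in an order in which each has at most $w$ neighbors when its turn comes.

To find this order, consider a leaf bag. If it is contained in the adjacent bag, discard it. Otherwise, or if it is the only bag, it contains a node $v$ that lies in no other bag. All neighbors of $v$ then lie in this bag, so there are at most $w$ of them. Eliminate $v$ and remove it from the bag. The result is a tree decomposition of the new graph, and we repeat until no node is left.

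### 3.2 The Algorithm

**Theorem 2.** *Fix $w$ and $\ell$. Given an instance of MkSF of treewidth at most $w$ with $k\le m$, and a set $F=\{f_1,\dots,f_\ell\}$ of positive rationals, an $F$-flow of maximum value can be computed in polynomial time.*

*Proof.* If $G$ is undirected, fix an arbitrary orientation of its edges. A *load* of an edge $e$ is a vector $z_e\in\{-k,\dots,k\}^\ell$ with
$$\sum_{j=1}^{\ell} f_j\,|z_{e,j}|\le u_e ,$$
where we also require $z_e\ge0$ if $G$ is directed. The *balance* of this load is the map $V\to\mathbb{Z}^\ell$ that equals $z_e$ at the tail of $e$, equals $-z_e$ at its head, and is zero elsewhere. Let $A_e$ be the set of these balances. With the notation $A+A':=\{b+b':b\in A,\ b'\in A'\}$, define
$$R:=\Big\{b\in\sum_{e\in E}A_e\;:\;b(v)=0\ \text{ for all } v\in V\setminus\{s,t\}\Big\}.$$

*Reduction to $R$.* Let $q\in\mathbb{Z}^\ell_{\ge0}$ with $\sum_jq_j\le k$. We claim that there is an $F$-flow with exactly $q_j$ paths of value $f_j$ for each $j$ if and only if $q=b(s)$ for some $b\in R$.

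Given the paths, let $z_{e,j}$ be the number of paths of value $f_j$ that traverse $e$ forwards, minus the number that traverse it backwards. These vectors are loads, and their balances sum to the required $b$. Conversely, take loads whose balances sum to $b\in R$ with $b(s)=q$. For each $j$, the numbers $z_{e,j}$ form an integral $s,t$-flow of value $q_j$, where a negative number means flow against the orientation. Flow decomposition gives $q_j$ paths that use each edge $e$ at most $|z_{e,j}|$ times. Give these paths the value $f_j$. By the definition of a load, all the paths together respect the capacities. This proves the claim.

It therefore suffices to compute $R$, together with one choice of loads for each member. We then maximize $\sum_jf_jq_j$ over those vectors $q=b(s)$, $b\in R$, that satisfy $q\ge0$ and $\sum_jq_j\le k$.

*Computing $R$.* A *table* is a set of maps $b:V\to\mathbb{Z}^\ell$. It *involves* a node $v$ if one of its members has $b(v)\ne0$. Start with the $m$ tables $A_e$. Let $H$ be the simple undirected graph underlying $G-\{s,t\}$. It has treewidth at most $w$, so we can eliminate its nodes in the order from Section 3.1. When $v$ is eliminated, do the following, unless no table involves $v$:

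> Replace the tables that involve $v$ by their sum, and delete from this sum every $b$ with $b(v)\neq0$.

The members of all other tables vanish at $v$. Hence the effect of this step on the sum of *all* tables is precisely to delete its members with $b(v)\neq0$. Once $H$ is empty, we add the remaining tables and obtain $R$. With each member of a table we store one choice of loads that produces it.

*Running time.* The nodes other than $s,t$ that are involved in any one table always form a clique in the current graph $H$. This holds initially. When $v$ is eliminated, the tables being added therefore involve only $s$, $t$, $v$, and the at most $w$ neighbors of $v$. The new table does not involve $v$, and these neighbors become a clique. The other tables keep their cliques, so the property is preserved. The tables left at the end involve only $s$ and $t$.

We add tables two at a time. By the above, every table that arises involves at most $w+3$ nodes. All coordinates lie in $[-km,km]$, since each edge contributes at most one load to a sum. A table thus has at most
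$$N:=(2km+1)^{\ell(w+3)}$$
members. Each addition reduces the number of tables by one, so there are $m-1$ additions, and each examines at most $N^2$ pairs. Since $k\le m$, the running time is polynomial. □

*Proof of Theorem 1.* Apply Theorem 2 to every nonempty set $F$ from Lemma 1 if $k$ is constant, and to every set from Corollary 1 otherwise. Return the best flow found. In both cases there are polynomially many sets of constant size. The value obtained is $OPT$ in the first case and at least $(1-\epsilon)OPT$ in the second. □

As in [9], the argument extends to a fixed number $c$ of commodities that share the capacities. Commodity $h$ may use at most $k_h\ge1$ paths from $s_h$ to $t_h$, and the objective is the total flow value.

**Theorem 3.** *For fixed $c$ and bounded treewidth, the total flow value can be maximized in polynomial time if all $k_h$ are constant. If the $k_h$ are part of the input, there is a polynomial time approximation scheme.*

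*Proof.* By flow decomposition for each commodity, we may assume $k_h\le m$. Put $K:=\sum_hk_h$. The proof of Lemma 1 applies with $K$ variables.

In the proof of Corollary 1, let $i$ range up to $K$, let $B$ be the largest amount that a single path of any commodity can carry, and put $r:=\lceil4c/\epsilon\rceil$. Apply Lemma 2 to each commodity, with its own $k_h$ and the common bound $U$. No edge flow increases, and the total loss is at most $2cU/r\le\epsilon\,OPT$.

In the proof of Theorem 2, use one coordinate for each pair of a commodity and one of its path values, and eliminate only the nodes that are not terminals. Every table then involves at most $w+1+2c$ nodes. In the last table, keep the members whose coordinates for commodity $h$ vanish outside $\{s_h,t_h\}$, for every $h$. The path counts of commodity $h$ are read off at $s_h$, and they must be nonnegative with sum at most $k_h$. Choose the best such member and decompose as before. □
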